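# Saturation and the exact order of the discrepancy principle in filter regularization of quadratic minimization on a half-space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constrained least squares problem can be stabilized by projecting a spectrally filtered solution onto the feasible set, in the metric generated by the filter. We ask how much accuracy this projection costs when only the right-hand side is perturbed and the solution belongs to $R((A^*A)^p)$. For a filter of qualification $p_0$, an a priori parameter choice gives the optimal order on every closed convex set if $p\le p_0-\frac12$. A single half-space can destroy the remaining half unit.

For attainable data and $\frac12<p<p_0-\frac12$, the discrepancy principle is not order optimal over half-spaces. We find its exact worst-case order for the classical filters and compact operators of infinite rank. For the Landweber filter and $p>\frac12$ this order is $\delta^{(4p+1)/(4p+4)}$ over half-spaces and $\delta^{1/2}$ over all closed convex sets. Measuring the discrepancy before the projection restores the optimal order.

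**Key words:** quadratic programming, regularization, qualification, saturation, discrepancy principle

## 1. Introduction

A regularization method is judged by its accuracy on smooth solutions, and by whether this accuracy can be reached without knowing the smoothness. We study both matters for the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U, \tag{1}$$

where $A:H\to F$ is a bounded linear operator between real Hilbert spaces and $U$ is closed and convex. The main example is the half-space

$$U=\{u\in H:\langle c,u\rangle\le\beta\},\quad c\ne0 .$$

It arises when the trajectory of a linear control system must follow a given function in $L_2$ under an integral restriction on the control. The operator $A$ is then compact.

We suppose that (1) is solvable and denote its solution of minimal norm by $u_*$. The operator and the set are known exactly, while $f$ is replaced by $f_\delta$ with $\|f_\delta-f\|\le\delta\le1$. We put $M=A^*A$ and scale the problem so that $\|M\|\le a<1$.

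*A filter of qualification $p_0\in[1,\infty]$ is a family of continuous functions $g_\alpha$ on $[0,a]$, $0<\alpha\le1$, such that*

$$\frac1{t+\alpha}\le g_\alpha(t)\le\frac1\alpha,\qquad r_\alpha(t):=1-tg_\alpha(t)\ge0,\qquad t^qr_\alpha(t)\le\gamma_q\alpha^q \tag{2}$$

*for every finite $q\in[0,p_0]$.* It generates the approximations

$$w_\alpha=g_\alpha(M)A^*f_\delta,\qquad u_\alpha=\operatorname*{argmin}_{u\in U}\|g_\alpha(M)^{-1/2}(u-w_\alpha)\|. \tag{3}$$

The function $r_\alpha(t)=(1+t/(m\alpha))^{-m}$ gives the $m$ times iterated Tikhonov filter, with $p_0=m$. The functions $(1-t)^{1/\alpha}$, $(1+t)^{-1/\alpha}$ and $e^{-t/\alpha}$ give the Landweber, implicit and asymptotic filters, with $p_0=\infty$. We call these filters *classical*, excluding the case $m=1$.

*Let $f=Au_*$. Fix $\tau>1$, $\theta\in(0,1)$ and a grid $1=\alpha_0>\alpha_1>\dots\to0$ with $\alpha_{n+1}\ge\theta\alpha_n$. The discrepancy principle selects the first grid point $\alpha=\alpha(\delta)$ for which*

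$$\|Au_\alpha-f_\delta\|\le\tau\delta. \tag{4}$$

*Its error is $\mathcal E(\delta)=\sup\{\|u_{\alpha(\delta)}-u_*\|:\|f_\delta-f\|\le\delta\}$.*

For $U=H$ and $u_*\in R(M^p)$, the optimal order is $\delta^{2p/(2p+1)}$. An a priori choice attains it for $p\le p_0$, and the discrepancy principle attains it for $p\le p_0-\frac12$ (see [2], [8]). Neubauer [7] studied the ordinary Tikhonov method on convex sets. He obtained the order $\delta^{1/2}$, and the order $\delta^{2/3}$ for a smooth boundary under a source condition adapted to it. Iterations that project at every step [1] form a different class of methods.

Method (3) was proposed for the half-space by Jaćimović and Krnić [4]; see also Jaćimović, Krnić and Obradović [5]. Theorem 4.1 of [5] admits errors in $A$ and $c$ as well. It assumes source conditions on $c$ and on the unconstrained solution, and gives an a priori rate with exponent at most $\frac12$. Normally solvable operators are treated in [6]. The paper [5] ends by remarking that an a posteriori choice is possible.

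We ask whether the constraint leaves the qualification and the discrepancy principle intact. It damages both. Section 3 shows that it can cost half a unit of qualification, and never costs more. Our main result, in Section 4, involves the exponent

$$\kappa=\frac12+\frac{2p-1}{4\min\{p+1,\,p_0\}}. \tag{5}$$

Let the filter be classical, $A$ compact of infinite rank, $f=Au_*$ and $\frac12<p\le p_0-\frac12$. Then the best exponent $\nu$ such that $\mathcal E(\delta)=O(\delta^\nu)$ for all half-spaces and all $u_*\in R(M^p)$ is

$$\nu=\frac{4p+1}{4p+4}\ \text{ if }p_0=\infty,\qquad \nu=\min\Big\{\kappa,\frac m{m+1}\Big\}\ \text{ if }p_0=m .$$

It is always smaller than $2p/(2p+1)$. For $p=1$, for instance, it equals $\frac58$ instead of $\frac23$. To our knowledge, these orders have not been determined before.

## 2. Preliminaries

We use the following notation: $R(\cdot)$ – the range of an operator; $P$ – the orthogonal projection onto $(\operatorname{Ker}A)^\perp$; $E(\cdot)$ – the spectral measure of $M$; $x_+=\max\{x,0\}$; $C$ – positive constants independent of $\alpha$, $\delta$ and $f_\delta$. Further,

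$$\pi_\alpha(t)=\frac1{g_\alpha(t)}-t=\frac{r_\alpha(t)}{g_\alpha(t)},\quad G=g_\alpha(M),\quad \Pi=\pi_\alpha(M),\quad \xi=f_\delta-f,\quad e=u_\alpha-u_* .$$

By (2),

$$(\alpha-t)_+\le\pi_\alpha(t)\le\alpha,\qquad tr_\alpha(t)\le\pi_\alpha(t)\le(t+\alpha)r_\alpha(t). \tag{6}$$

The element $u_\alpha$ is the projection of $w_\alpha$ onto $U$ in the norm

$$\|x\|_\alpha^2=\langle G^{-1}x,x\rangle=\|Ax\|^2+\langle\Pi x,x\rangle\ge\max\{\|Ax\|^2,\alpha\|x\|^2\}.$$

Equivalently, it minimizes $\|Au-f_\delta\|^2+\langle\Pi u,u\rangle$ on $U$, so that

$$\langle A^*(Au_\alpha-f_\delta)+\Pi u_\alpha,\,u-u_\alpha\rangle\ge0\quad(u\in U). \tag{7}$$

Since $tg_\alpha(t)\le1$, we have $\|GA^*\xi\|_\alpha\le\delta$. We shall also use the moment inequality $\|M^sx\|\le\|M^qx\|^{s/q}\|x\|^{1-s/q}$, where $0\le s\le q$.

**Lemma 2.1.** *Let $b(\alpha)=\|G^{1/2}\Pi u_*\|=\|r_\alpha(M)u_*\|_\alpha$. Then $b(\alpha)\le\sqrt\alpha\|u_*\|$ and*

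$$\|e\|_\alpha^2\le\langle\xi,Ae\rangle-\langle\Pi u_*,e\rangle,\qquad \|e\|_\alpha\le\delta+b(\alpha). \tag{8}$$

*If $f=Au_*$, then $\|Au_\alpha-f_\delta\|^2\le\delta^2+b(\alpha)^2$. In particular, $\alpha(\delta)$ is well defined.*

*Proof.* The first bound follows from $g_\alpha\pi_\alpha^2=r_\alpha\pi_\alpha\le\alpha$. Putting $u=u_*$ in (7) and using the optimality condition $\langle A^*(Au_*-f),e\rangle\ge0$, we get the first inequality in (8). The second follows because $|\langle\Pi u_*,e\rangle|\le b(\alpha)\|e\|_\alpha$. Finally, (8) gives

$$\|Ae-\xi\|^2\le\delta^2-\|e\|_\alpha^2+2b(\alpha)\|e\|_\alpha\le\delta^2+b(\alpha)^2 .\qquad\square$$

**Lemma 2.2.** *Let $u_*=M^pv$. With $C$ depending only on $p$ and the filter,*

*(i) $b(\alpha)\le C\|v\|\alpha^{p+1/2}$ for $0<p\le p_0-\frac12$;*

*(ii) $\|\Pi M^{p-1/2}v\|\le C\|v\|\alpha^{p+1/2}$ for $\frac12\le p\le p_0-\frac12$;*

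*(iii) $\|\Pi u_*\|\le C\|v\|\alpha^{p+1}$ for $0<p\le p_0-1$.*

*Proof.* Combine the last condition in (2) with $g_\alpha^{1/2}\pi_\alpha\le(\sqrt t+\sqrt\alpha)r_\alpha$ and $\pi_\alpha\le(t+\alpha)r_\alpha$. □

A half-space with $u_*$ on its boundary has the form $U_h=\{u:\langle h,u-u_*\rangle\ge0\}$. For $U=U_h$ and $f=Au_*$, the projection is explicit:

$$e=GA^*\xi-G\Pi u_*+\lambda Gh,\qquad \lambda=\frac{\langle G\Pi u_*-GA^*\xi,\,h\rangle_+}{\langle Gh,h\rangle}. \tag{9}$$

Here $G\Pi=r_\alpha(M)$.

For the iterated Tikhonov filter with $m\ge2$, put $\chi_\alpha(t)=t^{m-1}\pi_\alpha(t)$ and $\psi_\alpha=(m\alpha)^m-\chi_\alpha$. With $x=t/(m\alpha)$ we have $\chi_\alpha=(m\alpha)^mx^m/((1+x)^m-1)$. The behavior of this fraction at $0$ and at $\infty$ shows that

$$0\le\chi_\alpha(t)\le\frac{C\alpha^mt}{t+\alpha},\qquad \frac{\alpha^{m+1}}{C(t+\alpha)}\le\psi_\alpha(t)\le\frac{C\alpha^{m+1}}{t+\alpha},\qquad \frac{\psi_\alpha(t)}{(m\alpha)^{m+1}}\to\frac mt . \tag{10}$$

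The limit, as $\alpha\to0$, is uniform for $t$ bounded away from zero.

The next lemma describes the limiting direction of $\Pi u_*$.

**Lemma 2.3.** *Let the filter be classical, $0\ne u_*\perp\operatorname{Ker}A$, and $n_\alpha=\Pi u_*/\|\Pi u_*\|$. The following holds as $\alpha\to0$.*

*(i) Let $p_0=m$. Then $\alpha^m\le C\|\Pi u_*\|$. If $u_*=M^{m-1}y$ with $y\perp\operatorname{Ker}A$, then $n_\alpha\to y/\|y\|$. If $u_*\notin R(M^{m-1})$, then $n_\alpha\rightharpoonup0$.*

*(ii) Let $p_0=\infty$, and let $t_*$ be the least point of the support of $\|E(\cdot)u_*\|^2$. Then all weak cluster points of $n_\alpha$ belong to $\operatorname{Ker}(M-t_*I)$. If $t_*=0$, then $n_\alpha\rightharpoonup0$.*

*Proof.* Note that $n_\alpha\perp\operatorname{Ker}A$.

(i) The function $(m\alpha)^{-m}\pi_\alpha(t)=t/((t+m\alpha)^m-(m\alpha)^m)$ increases to $t^{1-m}$ as $\alpha$ decreases to $0$. This gives the first two assertions. In the last case $(m\alpha)^{-m}\|\Pi u_*\|\to\infty$, while $(m\alpha)^{-m}E[t,a]\Pi u_*$ stays bounded for each $t>0$. Hence $E[t,a]n_\alpha\to0$ for each $t>0$, and $n_\alpha\rightharpoonup0$.

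(ii) For $t_*<t'<t\le a$, the inequalities (6) give

$$\|E[t,a]\Pi u_*\|\le2r_\alpha(t)\|u_*\|,\qquad \|\Pi u_*\|\ge r_\alpha(t')\|ME[0,t']u_*\|>0 .$$

Since $r_\alpha(t)/r_\alpha(t')\to0$, we get $E[t,a]n_\alpha\to0$. Also $E[0,t_*)n_\alpha=0$, and both assertions follow. □

## 3. Convergence and saturation

The first theorem does not require $f=Au_*$, or even solvability of the unconstrained problem.

**Theorem 3.1.** *Let the filter and the closed convex set $U$ be arbitrary.*

*(i) If $\alpha\to0$ and $\delta^2/\alpha\to0$, then $u_\alpha\to u_*$.*

*(ii) If $u_*\in R(M^p)$ and $0<p\le p_0-\frac12$, then*

$$\|u_\alpha-u_*\|\le\frac\delta{\sqrt\alpha}+C\alpha^p. \tag{11}$$

*For $\alpha=\delta^{2/(2p+1)}$ the error is therefore $O(\delta^{2p/(2p+1)})$.*

*Proof.* Part (ii) follows from (8) and Lemma 2.2(i).

In part (i), Lemma 2.1 shows that $e$ is bounded and $Ae\to0$. For every $y\in H$,

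$$|\langle\alpha^{-1}\Pi Pu_*,e\rangle|\le\|Pu_*-M^{1/2}y\|\,\|e\|+\|y\|\,\|Ae\|,$$

so the left side tends to zero. If $\bar e$ is a weak cluster point of $e$, then $A\bar e=0$ and $u_*+\bar e$ solves (1). The minimality of $\|u_*\|$ gives $\langle(I-P)u_*,\bar e\rangle=\langle u_*,\bar e\rangle\ge0$. Since $\pi_\alpha(0)=\alpha$, we obtain $\liminf\langle\alpha^{-1}\Pi u_*,e\rangle\ge0$. By (8),

$$\|e\|^2\le\delta^2/\alpha-2\langle\alpha^{-1}\Pi u_*,e\rangle,$$

and hence $e\to0$. □

The best exponent supplied by (ii) is $1-1/(2p_0)$. No parameter choice improves it in general, even when the solution is an eigenvector. As is usual in saturation theory [3], our examples are built from sparse sequences of singular vectors.

**Theorem 3.2.** *Suppose that*

*(i) $A$ is compact and of infinite rank, and $M\varphi_0=t_0\varphi_0$ with $t_0>0$, $\|\varphi_0\|=1$;*

*(ii) $p_0<\infty$ and $r_\alpha(t_0)\ge c_0\alpha^{p_0}$ for some $c_0\in(0,1]$ and all $\alpha\in(0,1]$, as is the case for the Tikhonov filter of any order.*

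*Let $u_*=\varphi_0$, $f=Au_*$ and $0<\omega(\delta)=o(\delta^{1-1/(2p_0)})$. Then there are a half-space $U_h$, numbers $\delta_k\to0$ and data $f_{\delta_k}$ for which*

$$\inf_{0<\alpha\le1}\|u_\alpha-u_*\|\ge k\,\omega(\delta_k).$$

*Proof.* Take unit eigenvectors $\varphi_k$ with eigenvalues $t_0>t_1>\dots\to0$, and put

$$h=\varphi_0+\sum_{k\ge1}2^{-k}\sqrt{t_k}\,\varphi_k,\qquad \delta_k=t_k^{p_0},\qquad \xi=\delta_kt_k^{-1/2}A\varphi_k .$$

Then $\langle Gh,h\rangle\le L:=1+1/t_0$, and (9) gives $L\lambda\ge(c_0\alpha^{p_0}-\delta_k)_+$. Consequently,

$$\langle e,\varphi_k\rangle=\sqrt{t_k}\,g_\alpha(t_k)(\delta_k+2^{-k}\lambda)\ge\frac{c_0\sqrt{t_k}\,\max\{t_k,\alpha\}^{p_0}}{2^kL\,(t_k+\alpha)}\ge\frac{c_0}{2^{k+1}L}\,\delta_k^{1-1/(2p_0)}.$$

It remains to choose each $t_k$ sufficiently small. □

## 4. The discrepancy principle

Throughout this section $f=Au_*$.

### 4.1. Rate of convergence

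In this subsection $\alpha=\alpha(\delta)$. By (4), $\|Ae\|\le(\tau+1)\delta$.

**Lemma 4.1.** *Let $u_*=M^pv$ with $0<p\le p_0-\frac12$.*

*(i) We have $\delta/\sqrt\alpha\le C\delta^{2p/(2p+1)}$.*

*(ii) For each $\bar\alpha>0$ there is $C$ such that $\|e\|\le C\delta$ whenever $\alpha\ge\bar\alpha$.*

*(iii) If $p\ge\frac12$, then*

$$\|e\|^2\le C\delta^{4p/(2p+1)}+C\delta Z,\qquad Z:=\alpha^{-1}\|\Pi M^{p-1/2}v\|\le C\alpha^{p-1/2}. \tag{12}$$

*Proof.* (i) This is clear for $\alpha=1$. If $\alpha=\alpha_n$ with $n\ge1$, then Lemmas 2.1 and 2.2 give $(\tau^2-1)\delta^2<b(\alpha_{n-1})^2\le C\alpha^{2p+1}$.

(ii) Let $\bar e$ be the error for exact data at the same $\alpha$. If $A\bar e=0$, then $\bar e=0$ by (8), because $\Pi u_*\perp\operatorname{Ker}A$. There are only finitely many grid points in $[\bar\alpha,1]$, so $\|\bar e\|\le C\|A\bar e\|$ at all of them. The projection is nonexpansive, so $\|e-\bar e\|_\alpha\le\delta$. Hence $\|A\bar e\|\le(\tau+2)\delta$ and $\|e\|\le C\delta$.

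(iii) By (8), $\alpha\|e\|^2\le(\delta+\alpha Z)\|Ae\|$. Now use (i) and Lemma 2.2(ii). □

By part (ii), we may assume below that $\alpha$ is small.

**Theorem 4.1.** *For every filter, every closed convex set $U$ and $u_*\in R(M^p)$, $p>0$,*

$$\mathcal E(\delta)=O\big(\delta^{\min\{2p/(2p+1),\,1/2\}}\big).$$

*Proof.* It suffices to consider $p\le\frac12$. By (8), Lemma 4.1(i) and the moment inequality,

$$\|e\|^2\le C\delta^2/\alpha+\|v\|\,\|M^pe\|\le C\delta^{4p/(2p+1)}+C\delta^{2p}\|e\|^{1-2p}.$$

This implies $\|e\|\le C\delta^{2p/(2p+1)}$. □

A better order holds when the direction $-\Pi u_*$ is not asymptotically normal to $U$.

**Lemma 4.2.** *Let the filter be classical, $0\ne u_*\in R(M^p)$ and $\frac12<p\le p_0-\frac12$. Suppose that there is a bounded family $y_\alpha\in U$ with*

$$\liminf_{\alpha\to0}\langle n_\alpha,u_*-y_\alpha\rangle>0. \tag{13}$$

*Then $\mathcal E(\delta)=O(\delta^\kappa)$.*

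*Proof.* Putting $u=y_\alpha$ in (7), we get

$$\|\Pi u_*\|\big(\langle n_\alpha,u_*-y_\alpha\rangle-\|e\|\big)\le(\tau\delta+\alpha\|e\|)\,\|y_\alpha-u_\alpha\| .$$

By Theorem 4.1, $\|e\|\le C\sqrt\delta$. Thus, for small $\alpha$ and $\delta$,

$$\|\Pi u_*\|\le C(\delta+\alpha\|e\|). \tag{14}$$

Note that $\kappa\le2p/(2p+1)$. We distinguish two cases.

(I) Let $p\le p_0-1$. By (14) and Lemma 2.2(iii),

$$\alpha^{-1}\|\Pi u_*\|\le C\min\{\alpha^p,\ \delta/\alpha+\|e\|\}\le C(\delta^{p/(p+1)}+\|e\|).$$

The moment inequality, applied to the bounded family $\alpha^{-1}\Pi v$, gives $Z\le C(\alpha^{-1}\|\Pi u_*\|)^{1-1/(2p)}$. Hence (12) becomes

$$\|e\|^2\le C\delta^{2\kappa}+C\delta\|e\|^{1-1/(2p)}.$$

According to which term is larger, $\|e\|\le C\delta^\kappa$ or $\|e\|\le C\delta^{2p/(2p+1)}$.

(II) Let $p_0=m$ and $p>m-1$. Lemma 2.3(i), (14) and (11) give $\alpha^m\le C(\delta+\alpha^{p+1})$. For small $\alpha$ this means $\alpha^m\le C\delta$. Then $\delta Z\le C\delta^{1+(p-1/2)/m}=C\delta^{2\kappa}$, and (12) applies. □

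**Theorem 4.2.** *Suppose that*

*(i) the filter is classical and $U$ has an interior point;*

*(ii) $u_*\in R(M^p)\setminus R(M^q)$, where $\frac12<p<q\le p_0-1$ and $q$ is finite.*

*Then $\mathcal E(\delta)=O(\delta^{(4p+1)/(4p+4)})$.*

*Proof.* By (ii), $u_*\notin R(M^{m-1})$ if $p_0=m$, and $t_*=0$ if $p_0=\infty$. Lemma 2.3 gives $n_\alpha\rightharpoonup0$. If $U$ contains the closed ball with center $u_0$ and radius $\rho>0$, then (13) holds with $y_\alpha=u_0-\rho n_\alpha$. □

This covers every intersection of ellipsoids and half-spaces with nonempty interior. For a single half-space we can remove the upper restriction on smoothness.

**Theorem 4.3.** *Suppose that*

*(i) the filter is classical and $U$ is a half-space;*

*(ii) $u_*\in R(M^p)$ and $\frac12<p\le p_0-\frac12$.*

*Then $\mathcal E(\delta)=O(\delta^\nu)$, where $\nu=\frac{4p+1}{4p+4}$ if $p_0=\infty$, and $\nu=\min\{\kappa,\frac m{m+1}\}$ if $p_0=m$.*

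*Proof.* If $u_*=0$, then $\alpha=1$ and $\|e\|\le\delta$ by Lemma 2.1. If $u_*\ne0$ is an interior point, then (13) holds with $y_\alpha=u_*-\rho n_\alpha$ for a small $\rho>0$.

Let $u_*\ne0$ and $U=U_h$ with $\|h\|=1$. The points $y_\alpha=u_*-n_\alpha+\langle n_\alpha,h\rangle_+h$ belong to $U$, and

$$\langle n_\alpha,u_*-y_\alpha\rangle=1-\langle n_\alpha,h\rangle_+^2 .$$

So Lemma 4.2 applies unless $n_\alpha\to h$ along some sequence $\alpha\to0$. Assume that this happens. Then $h\perp\operatorname{Ker}A$, and by Lemma 2.3 two cases remain.

(I) *The vector $h$ is an eigenvector of $M$, and both $h$ and $u_*$ lie in $E[t_1,a]H$ for some $t_1>0$.* By (9), $E[0,t_1)e=E[0,t_1)GA^*\xi$. Hence

$$\|e\|\le\delta/\sqrt\alpha+t_1^{-1/2}\|Ae\|\le C\delta^{2p/(2p+1)}.$$

(II) *We have $p_0=m$, the vector $h$ is not an eigenvector, and $u_*=M^{m-1}h$ after multiplying $h$ by a positive number.* Since $\nu$ is nondecreasing in $p$, we may assume $p\ge m-1$. Taking $v\perp\operatorname{Ker}A$, we then have $h=M^sv$ with $s=p-m+1\in[0,\frac12]$. Also $\Pi u_*=\chi_\alpha(M)h$. From (9) and $\|Ae\|\le C\delta$ we obtain

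$$\|M^{1/2}G(\lambda I-\chi_\alpha(M))h\|\le C\delta. \tag{15}$$

Choose $t_1>0$ so that $h_1=E[t_1,a]h$ and $M^{-1}h_1$ are linearly independent, the inverse being taken on $E[t_1,a]H$. By (10),

$$(\lambda I-\chi_\alpha(M))h_1=(\lambda-(m\alpha)^m)h_1+(m\alpha)^{m+1}\big(mM^{-1}h_1+o(1)\big).$$

By (15), this vector has norm at most $C\delta$. For small $\alpha$, linear independence gives

$$|\lambda-(m\alpha)^m|+\alpha^{m+1}\le C\delta. \tag{16}$$

Put $T=c_1\alpha^{m+1}/\delta$ with a sufficiently small constant $c_1>0$. Then $T\le C$, and (10) and (16) give

$$\lambda-\chi_\alpha(t)\ge\frac{\alpha^{m+1}}{C(t+\alpha)}\quad\text{whenever } t+\alpha\le2T. \tag{17}$$

If $T\le\alpha$, then $\alpha^m\le C\delta$, and we finish as in case (II) of Lemma 4.2.

Let $T>\alpha$. We estimate

$$(\alpha Z)^2=\int_{(0,a]}t^{-1}\chi_\alpha(t)^2\,\|E(dt)h\|^2$$

by splitting the integral at $T$. For $t\le T$, relations (2), (10) and (17) give

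$$t^{-1/2}\chi_\alpha(t)\le C\,\frac{t+\alpha}\alpha\;t^{1/2}g_\alpha(t)(\lambda-\chi_\alpha(t)).$$

By (15), this part contributes at most $C\delta T/\alpha\le C\alpha^m$ to $\alpha Z$. The part $t>T$ contributes at most $C\alpha^mT^{s-1/2}$, because $h=M^sv$ and $\chi_\alpha\le C\alpha^m$. Since $T\le C$, we conclude that

$$Z\le C\alpha^{m-1}\big(\alpha^{m+1}/\delta\big)^{s-1/2},\qquad C^{-1}\delta^{1/m}\le\alpha\le C\delta^{1/(m+1)} .$$

The bound for $Z$ is a power of $\alpha$, so it is largest at an end of this interval. Therefore

$$\delta Z\le C\big(\delta^{1+(p-1/2)/m}+\delta^{2m/(m+1)}\big)\le C\delta^{2\nu},$$

and (12) completes the proof. □

### 4.2. Sharpness of the estimates

**Theorem 4.4.** *Let $A$ be compact and of infinite rank, and let $0<\omega(\delta)=o(\delta^\nu)$. In each of the following cases there are a set $U$ and a point $u_*\in U$, of the indicated kind, such that*

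$$\limsup_{\delta\to0}\mathcal E(\delta)/\omega(\delta)=\infty .$$

*(i) The filter is arbitrary, $\frac12<p<p_0-\frac12$ and $\nu=\kappa$. The set $U$ is a half-space, and $u_*\in R(M^p)\setminus R(M^q)$ for all $q>p$.*

*(ii) The filter is the iterated Tikhonov filter with $m\ge2$, and $\nu=\frac m{m+1}$. The set $U$ is a half-space, and $u_*\in R(M^{m-1/2})$.*

*(iii) The filter is classical and $\nu=\frac12$. The set $U$ is closed and convex, and $u_*\in R(M^p)$ for all $p>0$.*

*Proof.* We take $f_\delta=f$. If $\|Ae\|\le\delta_k$ at some grid point $\bar\alpha$, then $\alpha(\delta_k)\ge\bar\alpha$. In each case we use this to force an early stop.

In (i) and (ii), $\varphi_k$ are unit eigenvectors of $M$ whose positive eigenvalues $t_1>t_2>\dots$ are chosen successively, and $e_j=\langle e,\varphi_j\rangle$. The constants $C_k$ and $D_k$ may depend on $k,t_1,\dots,t_{k-1}$, but not on $t_k,t_{k+1},\dots$.

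(i) Put $\ell=\min\{p+1,p_0\}$ and $\sigma=\frac12(\ell-p-\frac12)\in(0,\frac14]$, so that $\kappa=(p+\sigma)/\ell$. We require $t_1^{2\sigma}\le\frac12$ and $t_{k+1}\le t_k^2$, and define

$$u_*=\sum_k2^{-k}t_k^p\varphi_k,\qquad h=\sum_kh_k\varphi_k,\quad h_1=1,\quad h_{k+1}=t_k^\sigma,\qquad U=U_h .$$

Then $u_*$ has the stated smoothness. In (9) the numerator is nonnegative before the positive part is taken, so $\langle e,h\rangle=0$.

Fix $k$, write $t=t_k$, and let a prime denote the part of a vector with indices $j>k$. Then $\|h'\|\le\sqrt2\,t^\sigma$ and $\|u_*'\|\le t^{2p}$. Consider a grid point $\alpha\in[2t,2t/\theta]$. By the Cauchy–Schwarz inequality and Lemma 2.2(i),

$$\lambda\le b(\alpha)\langle Gh,h\rangle^{-1/2}\le b(\alpha)\sqrt{t+\alpha}/h_k\le C_kt^{p+1}.$$

Hence (9) and (2) give

$$|e_j|\le r_\alpha(t_j)+\lambda/t_j\le C_kt^\ell\quad(j<k),\qquad \|e'\|\le\|u_*'\|+\frac\lambda\alpha\|h'\|\le C_kt^{p+\sigma}.$$

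The equality $\langle e,h\rangle=0$ now yields

$$|e_k|\le C_k(t^\ell+t^{p+2\sigma})\le C_kt^{\ell-1/2}.$$

Also $\|Ae'\|\le t\|e'\|\le C_kt^\ell$. Altogether, $\|Ae\|\le D_kt^\ell=:\delta_k$.

It follows that $\alpha(\delta_k)\ge2t$. At this value of the parameter, $r_\alpha(t)\ge\frac12$, and (4) gives

$$|e_k|\le\tau D_kt^{p+2\sigma}\le2^{-k-2}t^p$$

if $t$ is small enough. Since $e_k=\lambda g_\alpha(t)h_k-2^{-k}t^pr_\alpha(t)$ and $g_\alpha(t)h_k\le1/\alpha$, we get $\lambda/\alpha\ge2^{-k-2}t^p$. Consequently, for small $t$,

$$e_{k+1}\ge\frac\lambda{2\alpha}\,t^\sigma-t^{2p}\ge2^{-k-4}t^{p+\sigma}=2^{-k-4}(\delta_k/D_k)^\kappa .$$

We choose $t_k$ so small that, in addition, $\delta_k\le1/k$ and the last expression exceeds $k\omega(\delta_k)$.

(ii) Put $h=\sum_kh_k\varphi_k$ with $h_k=2^{-k}\sqrt{t_k}$, and let $u_*=M^{m-1}h$, $U=U_h$. By (9),

$$e_j=g_\alpha(t_j)(\lambda-\chi_\alpha(t_j))h_j,\qquad \lambda=\frac{\sum_jg_\alpha(t_j)\chi_\alpha(t_j)h_j^2}{\sum_jg_\alpha(t_j)h_j^2}.$$

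The denominator lies in $[t_1/8,1]$. The first term of the numerator is $r_\alpha(t_1)t_1^m/4$. Thus $c_2\alpha^m\le\lambda\le(m\alpha)^m$, where $c_2>0$ depends only on $t_1$ and $m$.

Fix $k\ge2$, write $t=t_k$, and take a grid point $\alpha\in[\sqrt t,\sqrt t/\theta]$. By (10),

$$(m\alpha)^m-\lambda\le\frac8{t_1}\sum_jg_\alpha(t_j)\psi_\alpha(t_j)h_j^2\le C_k(\alpha^{m+1}+\alpha^{m-1}t)\le C_k\alpha^{m+1}.$$

Therefore $|e_j|\le C_k\alpha^{m+1}$ for $j<k$. For $j\ge k$ we have $|e_j|\le m^m\alpha^{m-1}h_j$. It follows that $\|Ae\|\le D_kt^{(m+1)/2}=:\delta_k$, and so $\alpha(\delta_k)\ge\sqrt t$.

At this value of the parameter, (10) gives $\chi_\alpha(t)\le C\alpha^m\sqrt t\le\lambda/2$ if $t$ is small. Hence

$$e_k\ge\frac{\lambda h_k}{4\alpha}\ge c_22^{-k-2}t^{m/2}=c_22^{-k-2}(\delta_k/D_k)^{m/(m+1)},$$

and we finish as in (i).

(iii) We use unit eigenvectors $\varphi_k,\varphi_k',\varphi_k''$ with eigenvalues $t_k>t_k'>t_k''>t_{k+1}$, and numbers $\eta_k\in(0,\frac12]$. We require $t_k'\le t_k/3$ and $t_k''\le\eta_k^2$. Put $z_k=(t_k')^k$ and

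$$u_*=\sum_kz_k(\varphi_k+\varphi_k'),\qquad d_k=\varphi_k''+\eta_k(\tfrac12\varphi_k'-\varphi_k),$$

$$U=\Big\{u_*+\sum_kx_kd_k:\ (x_k)\in l_2,\ x_k\ge0\Big\}.$$

Then $u_*\in R(M^p)$ for all $p$, and $\|Ad_k\|\le2\eta_k$.

The error minimizes $\|e\|_\alpha^2+2\langle\Pi u_*,e\rangle$ on $U-u_*$, and the $d_k$ are orthogonal in every norm $\|\cdot\|_\alpha$. Therefore $e=\sum_kx_kd_k$, where

$$x_k=z_k\eta_k\big(\pi_\alpha(t_k)-\tfrac12\pi_\alpha(t_k')\big)_+\big/\|d_k\|_\alpha^2 .$$

By (6), always $x_k\le z_k\eta_k$, and $x_k\ge z_k\eta_k/8$ if $\alpha\ge4t_k$. As $\alpha\to0$, the ratio $\pi_\alpha(t_k)/\pi_\alpha(t_k')$ tends to $(t_k'/t_k)^{m-1}\le\frac13$ if $p_0=m$, and to $0$ if $p_0=\infty$. So $x_k=0$ for all small $\alpha$.

Suppose that the first $k-1$ blocks are chosen. Take a grid point $\bar\alpha$ at which $x_j=0$ for all $j<k$. Then choose $t_k\le\bar\alpha/4$, followed by $t_k'$, $\eta_k$ and $t_k''$. We take $\eta_k$ so small that $\delta_k:=4z_k\eta_k^2$ satisfies

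$$\delta_k\le\delta_{k-1}/2\quad(\delta_0=1),\qquad \sqrt{z_k\delta_k}\ge16k\,\omega(\delta_k).$$

At $\bar\alpha$ we have $\|Ae\|\le2\sum_{j\ge k}z_j\eta_j^2\le\delta_k$. Hence $\alpha(\delta_k)\ge4t_k$, and at this value

$$\|e\|\ge x_k\ge z_k\eta_k/8\ge k\,\omega(\delta_k).\qquad\square$$

Thus the exponents in Theorems 4.2 and 4.3 are exact. For the classical filters, the bound $\frac12$ in Theorem 4.1 is exact as well, however smooth the solution is.

### 4.3. An order optimal choice of the parameter

In these examples the projection reduces the residual by moving the error towards much smaller singular values, where the residual hardly detects it. This suggests choosing the parameter before projecting.

**Theorem 4.5.** *Let the filter and the closed convex set $U$ be arbitrary, $f=Au_*$, and $u_*\in R(M^p)$ with $0<p\le p_0-\frac12$. Let $\alpha$ be the first grid point for which $\|Aw_\alpha-f_\delta\|\le\tau\delta$. Then*

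$$\|u_\alpha-u_*\|\le C\delta^{2p/(2p+1)}.$$

*Proof.* We begin as in the unconstrained theory [8]. Lemma 4.1(i), applied with $U=H$, gives $\delta/\sqrt\alpha\le C\delta^{2p/(2p+1)}$. Since $w_\alpha-u_*=GA^*\xi-r_\alpha(M)u_*$, the stopping condition gives $\|Ar_\alpha(M)u_*\|\le(\tau+2)\delta$. By the moment inequality, $\|r_\alpha(M)u_*\|\le C\delta^{2p/(2p+1)}$. Finally,

$$b(\alpha)\le\|Ar_\alpha(M)u_*\|+\sqrt\alpha\,\|r_\alpha(M)u_*\|,$$

and the second inequality in (8) gives the assertion. □

This rule needs only one projection. It also shows that the half unit of qualification lost to the constraint and the half unit lost to the discrepancy principle need not add up.

We close with the scope of the results. The lower bounds concern the worst case and are attained along sequences $\delta_k\to0$. They use the freedom to take a normal $c$ without the smoothness assumed in [5]. Errors in $A$ and $c$ have not been considered.
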